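\documentclass{article}
\usepackage[centering,total={410pt,610pt}]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ropt}{\rho_{\mathrm{opt}}}

\title{On the optimal linear convergence factor of proximal point methods under quadratic growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For convex minimization, the classical condition for linear convergence of the \emph{proximal point algorithm} (PPA) amounts to quadratic growth of the objective. We study the best linear convergence factor that any deterministic method can attain under this condition. Let $q$ be the product of the proximal parameter and the growth modulus. We prove that an over-relaxed PPA, whose factor is $1/(1+q)$, is exactly optimal among all methods if and only if $q\ge(\sqrt5-1)/2$. Below this threshold we determine the exact optimal factor of stationary methods with any finite memory, and we show that a method of period two is strictly faster. Hence, in contrast with the strongly convex case, no stationary method is optimal. As $q\to0$, we locate the optimal squared factor between $1-0.856\sqrt q$ and $1-0.828\sqrt q$, whereas strong convexity allows $1-2\sqrt q$. The minimizer need not be unique, and all results carry over to gradient methods for smooth convex functions.
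\end{abstract}

\section{Introduction}\label{sc:intro}

Rockafellar \cite{Roc76} proved that the \emph{proximal point algorithm} (PPA) for a maximal monotone operator $T$ converges linearly when $T^{-1}$ is Lipschitz continuous at the origin. Luque \cite{Luq84} removed the uniqueness of the solution, and Tao and Yuan \cite{TY18} treated the relaxed PPA. Gu and Yang \cite{GY19} then found the tight one-step factor for every relaxation parameter $\gamma\in(0,2)$; it is smallest at $\gamma=1$. These results describe one scheme. They leave open whether another use of the same resolvents converges faster, and how much faster. We study this question for $T=\partial f$ with $f$ convex. In that case the regularity condition is equivalent, up to the value of the modulus, to quadratic growth of $f$ near its minimizers \cite{Roc76,DL18}.

Under the more restrictive assumption of strong convexity the answer is known. For $L$-smooth and $m$-strongly convex functions, Drori and Taylor \cite{DT22} showed that no deterministic method improves on the factor $1-\sqrt{m/L}$. This factor is attained by a stationary method \cite{VFL18}; see \cite{TD23,UTDT26} for finite horizons and composite problems. Park and Ryu \cite{PR22} gave the corresponding answer for strongly monotone operators.

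Quadratic growth covers many problems that are not strongly convex, such as linear programs on polytopes and rank-deficient least squares. For this class, to our knowledge, only the order of the optimal rate was known. Write the decay of function values as $\exp(-(C+o(1))N\sqrt{m/L})$, where $N$ counts iterations and $m$ is now the growth modulus. Restarting Nesterov's method gives $C=1/e\approx0.37$ \cite{NNG19}, and the same argument for the method of \cite{KF16} gives $\sqrt2/e\approx0.52$. Aujol, Dossal and Rondepierre \cite{ADR23} obtained $C=2-\sqrt2\approx0.59$ for a heavy ball scheme when the minimizer is unique. Without uniqueness, the constant $2/(3\sqrt3)\approx0.38$ was proved for constant momentum in \cite{ADLR24}. The best lower complexity bound that we know of is inherited from strong convexity and says only that $C\le2$.

\subsection{Contributions}
Let $\mu$ be the growth modulus, $c_k$ the proximal parameters, and $q_k=c_k\mu$. Put
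\[
q_\star:=\frac{\sqrt5-1}{2}.
\]
\begin{enumerate}[(i)]
\item The relaxed PPA with $\gamma_k=1+1/(1+q_k)$ reduces the distance to the solution set by the factor $\prod_k(1+q_k)^{-1}$. This is the exact minimax value over all deterministic methods if and only if $q_k(1+q_{k-1})\ge1$ for all $k$ (Theorems \ref{thm:rppa} and \ref{thm:exact}). For $q_k\equiv q$ the condition is $q\ge q_\star$.
\item For $q<q_\star$, the optimal factor of stationary methods is exactly the root $\bar\rho\in(q_\star,1)$ of
\[
(1-\rho)\bigl(\sqrt\rho+\sqrt{1+\rho}\,\bigr)=\sqrt q
\]
(Theorems \ref{thm:inertial} and \ref{thm:stationary}). For every such $q$, a method that alternates between two sets of coefficients has a strictly smaller factor (Theorem \ref{thm:periodic}).
\item The best constant $C$ over all deterministic methods lies between $2(\sqrt2-1)>0.828$ and $\sqrt{30/41}<0.856$ (Corollary \ref{cor:all}). Thus, on ill-conditioned problems, quadratic growth costs at least $2.3$ times as many iterations as strong convexity.
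\end{enumerate}
The upper bounds allow any solution set, and the lower bounds use polyhedral functions with a single minimizer. We do not determine the exact minimax factor for $q<q_\star$: a gap of about $3.3\%$ remains in (iii).

\subsection{Notation and organization}
Throughout, $f:\R^n\to\R\cup\{+\infty\}$ is proper, closed and convex, $T=\partial f$, and $J_{cT}=(I+cT)^{-1}$. The set $Z$ of minimizers is nonempty, and $\min f=0$. We write $P$ for the projection onto $Z$ and $\dist(z)=\|z-Pz\|$.

Section \ref{sc:setting} defines the methods that we compare. Section \ref{sc:upper} proves the upper bounds, and Section \ref{sc:lower} proves the lower bounds. Section \ref{sc:end} lists what remains open.

\section{Relaxed PPA and general proximal point methods}\label{sc:setting}

The relaxed PPA is the iteration
\begin{equation}\label{rppa}
\tilde z^k=J_{c_kT}(z^k),\qquad z^{k+1}=(1-\gamma_k)z^k+\gamma_k\tilde z^k .
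\end{equation}
We will use the standard facts
\begin{equation}\label{basic}
2cf(J_{cT}(z))\le\dist(z)^2,\qquad \|J_{cT}(z)-z^*\|\le\|z-z^*\|\quad(z^*\in Z).
\end{equation}
The following assumption is in force throughout.

\begin{assumption}\label{as:qg}
For a given $\mu>0$, we have $f(z)\ge\frac\mu2\dist(z)^2$ for all $z\in\R^n$.
\end{assumption}

Fix $c_0,\dots,c_{N-1}>0$. An \emph{$N$-step method} receives a starting point $x^0$. For $k=0,\dots,N-1$ it selects a point $z^k$ and a parameter $c\in(0,c_k]$, and it is told $y=J_{cT}(z^k)$ and $f(y)$. It then outputs a point $z^N$. Each choice is an arbitrary deterministic function of the earlier information. The minimax value is
\[
\mathcal E_N:=\inf_{\text{methods}}\ \sup_{n,\,f,\,x^0\notin Z}\frac{\dist(z^N)}{\dist(x^0)} .
\]
When $c_k\equiv c$, running one method after another shows that $\mathcal E_{N+M}\le\mathcal E_N\mathcal E_M$. So the \emph{optimal linear convergence factor} $\ropt:=\lim_N\mathcal E_N^{1/N}$ exists. It depends only on $q=c\mu$.

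A \emph{stationary method} is a recursion
\begin{equation}\label{stat}
\tilde z^k=J_{cT}(z^k),\qquad z^{k+1}=\sum_{j=0}^{r}\bigl(A_jz^{k-j}+B_j\tilde z^{k-j}\bigr)\quad(k\ge r),
\end{equation}
with any memory $r$ and real coefficients satisfying $\sum_j(A_j+B_j)=1$. Both may depend on $q$. Its \emph{factor} is $\limsup_N(\sup\dist(z^N))^{1/N}$. Here the supremum is over $n$, $f$, and all starting points $z^0,\dots,z^r$ within unit distance of a common minimizer.

\begin{remark}\label{rm:smooth}
The same problem describes gradient methods. Let $h$ be convex with $L$-Lipschitz gradient, $\min h=0$ and $h\ge\frac m2\dist^2$, where $0<m<L$. Then $h^*-\frac1{2L}\|\cdot\|^2$ is the conjugate of a closed convex function $f$, and $h$ is the Moreau envelope of $f$ with parameter $c=1/L$. The two functions have the same minimizers, and
\[
J_{cT}(z)=z-\tfrac1L\nabla h(z),\qquad f(J_{cT}(z))=h(z)-\tfrac1{2L}\|\nabla h(z)\|^2 .
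\]
The growth of $h$ is equivalent to $h^*(g)\le\sup_{z\in Z}\langle g,z\rangle+\frac1{2m}\|g\|^2$. Hence it is equivalent to Assumption \ref{as:qg} with $1/\mu=1/m-1/L$. Every such $f$ arises in this way. All our results therefore hold for first-order methods on these functions $h$, with $q=m/(L-m)$.
\end{remark}

\section{Linear convergence factors}\label{sc:upper}

All our methods are built from one kind of step. It is specified by $c>0$ and a pair $\theta=(\lambda,s)$ with $\lambda\ge0$, $0\le s\le q:=c\mu$ and $\lambda(1+s)<1$. Define
\begin{equation}\label{pars}
\left\{
\begin{aligned}
&\alpha=1-\lambda(1+s),\quad \alpha_+=1+s-\lambda,\quad \varrho=\frac{\alpha}{\alpha_+},\quad a=\frac{1+\lambda}{2+s},\\
&W=\frac{\alpha^2}{2+s},\quad W_+=\frac{\alpha_+^2}{2+s},\quad X=\frac{\lambda(q-\lambda s)}{W},\quad X_+=\frac{q-s}{W_+}.
\end{aligned}\right.
\end{equation}
Note that $a-\lambda=\alpha/(2+s)>0$ and $1-a=\alpha_+/(2+s)>0$. The step maps $(y,v)$ to $(y_+,v_+)$ by
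\begin{equation}\label{step}
z=y+\alpha(v-y),\quad y_+=J_{cT}(z),\quad v_+=y_++\frac{(y_+-z)+\lambda(y_+-y)}{\alpha_+}.
\end{equation}
Let $\sigma(y)=2f(y)-\mu\dist(y)^2\ge0$, and put
\begin{align*}
\Phi(y,v)&=\frac{c\lambda}{W}\sigma(y)+X\dist(y)^2+\|v-Py\|^2,\\
\Phi_+(y,v)&=\frac{c}{W_+}\sigma(y)+X_+\dist(y)^2+\|v-Py\|^2,
\end{align*}
with $0\cdot\infty=0$. All terms are nonnegative, so $\Phi_+(y,v)\ge\dist(v)^2$. As in \cite{ADLR24}, the reference solution is a projection that moves with the iterate. The next proof chooses a combination of two consecutive projections for which this motion costs nothing.

\begin{lemma}\label{lm:step}
The step \eqref{step} satisfies $\Phi_+(y_+,v_+)\le\varrho^2\,\Phi(y,v)$.
\end{lemma}
\begin{proof}
Let $r=y-Py$, $r_+=y_+-Py_+$, $\delta=Py_+-Py$ and $G=z-y_+\in c\,\partial f(y_+)$. By \eqref{step},
\begin{align*}
w&:=\alpha(v-Py)=G+r_+-\lambda(1+s)r+\delta,\\
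w_+&:=\alpha_+(v_+-Py_+)=-G+(1+s)r_+-\lambda r+\lambda\delta .
\end{align*}
Hence $w_++w=(2+s)p$, where
\[
p=r_+-\lambda r+a\delta=y_+-\bigl[\lambda y+(a-\lambda)Py+(1-a)Py_+\bigr].
\]
The bracket is a convex combination at which $f$ is at most $\lambda f(y)$. The subgradient inequality gives $\langle G,p\rangle\ge cf(y_+)-c\lambda f(y)$. Furthermore,
\begin{align*}
\frac{\|w_+\|^2-\|w\|^2}{2+s}
&=\bigl\langle p,\ s(r_++\lambda r)-(1-\lambda)\delta-2G\bigr\rangle\\
&=-2\langle G,p\rangle+s\|r_+\|^2-\lambda^2s\|r\|^2\\
&\quad-2(a-\lambda)\langle r_+,\delta\rangle+\lambda(as+1-\lambda)\langle r,\delta\rangle-a(1-\lambda)\|\delta\|^2 .
\end{align*}
The last line is nonpositive, since the projection satisfies $\langle r_+,\delta\rangle\ge0\ge\langle r,\delta\rangle$. Therefore
\[
2cf(y_+)-s\|r_+\|^2+\frac{\|w_+\|^2}{2+s}\le2c\lambda f(y)-\lambda^2s\|r\|^2+\frac{\|w\|^2}{2+s}.
\]
This is the inequality $W_+\Phi_+(y_+,v_+)\le W\Phi(y,v)$.
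\end{proof}

We say that a second step, marked by primes, \emph{may follow} the first if
\begin{equation}\label{follow}
c'\lambda'/W'\le c/W_+\quad\text{and}\quad X'\le X_+ .
\end{equation}
Then $\Phi'\le\Phi_+$, so the factors $\varrho$ of consecutive steps multiply.

\begin{theorem}\label{thm:rppa}
The relaxed PPA \eqref{rppa} with $\gamma_k=1+1/(1+q_k)$ satisfies
\[
\dist(z^{k+1})\le\frac{\dist(z^k)}{1+q_k}.
\]
Thus $\mathcal E_N\le\prod_{k<N}(1+q_k)^{-1}$. This inequality is strict if $q_k(1+q_{k-1})<1$ for some $1\le k<N$.
\end{theorem}
\begin{proof}
For $\theta=(0,q_k)$ and $y=v=z^k$, the step \eqref{step} gives $v_+=z^{k+1}$. Here $\Phi(y,v)=\dist(z^k)^2$ and $\varrho=1/(1+q_k)$, which proves the first claim.

Now let $q=q_{k-1}$ and $q'=q_k$ satisfy $q'(1+q)<1$. Replace iterations $k-1$ and $k$ by the steps $(0,s)$ and $(\lambda,q')$, where $\lambda>0$ is small and $s=s(\lambda)$ solves $X_+=X'$, that is,
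\[
\frac{(q-s)(2+s)}{(1+s)^2}=\frac{\lambda(1-\lambda)q'(2+q')}{(1-\lambda(1+q'))^2}.
\]
Then $s(0)=q$, the derivative of $s$ at $0$ is $-q'(2+q')(1+q)^2/(2+q)$, and \eqref{follow} holds for small $\lambda$. The two steps reduce the distance by the factor $\frac{1-\lambda(1+q')}{(1+s)(1+q'-\lambda)}$. At $\lambda=0$ this equals $(1+q)^{-1}(1+q')^{-1}$, and its logarithmic derivative there is
\[
q'(2+q')\Bigl(\frac{1+q}{2+q}-\frac1{1+q'}\Bigr)=\frac{q'(2+q')\,(q'(1+q)-1)}{(2+q)(1+q')}<0 .\qedhere
\]
\end{proof}

In the rest of this section $c_k\equiv c$. For $0\le\kappa<\rho<1$, let
\[
\psi(\rho,\kappa)=\frac{(1-\rho)(1-\kappa)(1-\kappa\rho)}{\rho-\kappa},\qquad \Psi(\rho)=\min_{0\le\kappa<\rho}\psi(\rho,\kappa).
\]
With $u=\rho-\kappa$ we have $\psi/(1-\rho)=(1-\rho)^2(1+\rho)/u+\rho u+(1-\rho)(1+2\rho)$. So the minimum is attained at
\begin{equation}\label{kappa}
\kappa=\max\bigl\{0,\ \rho-(1-\rho)\sqrt{1+1/\rho}\,\bigr\},
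\end{equation}
which is positive exactly when $\rho>q_\star$, and
\[
\Psi(\rho)=\begin{cases}(1-\rho)/\rho,&\rho\le q_\star,\\[2pt] (1-\rho)^2\bigl(\sqrt\rho+\sqrt{1+\rho}\,\bigr)^2,&\rho\ge q_\star.\end{cases}
\]
Since $\psi$ decreases in $\rho$, the continuous function $\Psi$ decreases strictly from $\infty$ to $0$. Also $\Psi(q_\star)=q_\star$. We define $\bar\rho:=\Psi^{-1}(q)$.

\begin{theorem}\label{thm:inertial}
Let $\kappa$ be given by \eqref{kappa} with $\rho=\bar\rho$, and let $\gamma=1+\bar\rho$ and $\beta=\kappa\bar\rho^2$. For any $z^0,z^1$ and $z^*\in Z$, the iteration
\begin{equation}\label{inertial}
\tilde z^k=J_{cT}(z^k),\qquad z^{k+1}=(1-\gamma)z^k+\gamma\tilde z^k+\beta(\tilde z^k-\tilde z^{k-1})\quad(k\ge1)
\end{equation}
satisfies $\dist(z^k)\le C_q\,\bar\rho^{\,k}\max_{i=0,1}\|z^i-z^*\|$, where $C_q$ depends only on $q$.
\end{theorem}
\begin{proof}
Write $\rho=\bar\rho$. The condition $\varrho=\rho$ means $s=(1-\rho)(1-\lambda)/(\rho+\lambda)$. On this curve, for $\lambda<\rho^2$,
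\begin{equation}\label{curve}
W(X_+-X)=q(\rho^2-\lambda)-s(\rho^2-\lambda^2)=(\rho^2-\lambda)\bigl(q-\psi(\rho,\lambda/\rho)\bigr).
\end{equation}
Let $\bar\theta$ be the point of the curve with $\lambda=\kappa\rho$. There \eqref{curve} vanishes, so $(q-s)(\rho^2-\lambda)=s\lambda(1-\lambda)$. Thus $s\le q$, with strict inequality if $\kappa>0$. Since $X=X_+$ and $\lambda<\rho^2=W/W_+$, the step $\bar\theta$ may follow itself.

Put $v^k=\tilde z^k+(z^{k+1}-\tilde z^k)/\alpha$. Then \eqref{inertial} says that this step maps $(\tilde z^{k-1},v^{k-1})$ to $(\tilde z^k,v^k)$. Hence
\[
\Phi_+(\tilde z^k,v^k)\le\rho^{2k}\Phi_+(\tilde z^0,v^0),
\]
and \eqref{basic} bounds the initial value. If $\kappa=0$, then $z^{k+1}=v^k$. If $\kappa>0$, then $X_+>0$, so $\Phi_+$ controls both $\dist(\tilde z^k)^2$ and $\dist(v^k)^2$, and $z^{k+1}$ is a convex combination of these two points. The claim follows in both cases.
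\end{proof}

The iteration \eqref{inertial} has the form of the methods in \cite{Gul92,KF16}, with different coefficients. We will see in Theorem \ref{thm:stationary} that no stationary method is faster. It can nevertheless be improved.

\begin{theorem}\label{thm:periodic}
Let $q<q_\star$. There are two steps $\theta_1,\theta_2$, each of which may follow the other, with $\varrho(\theta_1)\varrho(\theta_2)<\bar\rho^2$. Consequently $\ropt<\bar\rho$.
\end{theorem}
\begin{proof}
We keep $\rho=\bar\rho$, $\kappa$ and $\bar\theta$ from the preceding proof. At $\bar\theta$ we have $\lambda>0$ and $0<s<q$, and the first inequality in \eqref{follow} is strict. These properties persist near $\bar\theta$.

\emph{Step 1: an auxiliary function.} Let $\nu>1$ be the value of $1+(1-\rho^2)a^2/(\rho^2-\lambda^2)$ at $\bar\theta$, and define
\begin{align*}
\mathcal H(\theta)&=\rho^2W_+(1+\nu X_+)-W(1+\nu X)\\
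&=\nu q(\rho^2-\lambda)-(\nu-1)s(\rho^2-\lambda^2)-(1-\rho^2)\Bigl(\frac{(1+\lambda)^2}{2+s}-2\lambda\Bigr).
\end{align*}
Then
\begin{equation}\label{ratio}
\frac{\rho^2(1+\nu X_+)}{\varrho^2(1+\nu X)}=1+\frac{\mathcal H}{W(1+\nu X)} .
\end{equation}
The choice of $\nu$ gives $\partial_s\mathcal H(\bar\theta)=0$. On the curve $\varrho=\rho$, the function $\mathcal H$ equals $\nu$ times \eqref{curve}, which has the local maximum $0$ at $\bar\theta$. Hence $\mathcal H(\bar\theta)=0$ and $\nabla\mathcal H(\bar\theta)=0$.

\emph{Step 2: the two steps.} From now on all coefficients are evaluated at $\bar\theta$. With $\tau=\sqrt{1+1/\rho}\in(\sqrt2,1+q_\star)$, they are the rational functions
\[
\rho=\frac1{\tau^2-1},\quad \kappa=\frac{1+\tau-\tau^2}{\tau-1},\quad a=\frac{1+\kappa}{\tau^2},\quad q=\rho(1-\kappa)^2,\quad s=\frac{(1-\rho)(1-a)}{a}.
\]
Put $D=\rho-\lambda$, $\chi=(1-a)X$ and $\omega=\kappa(1-\rho)/\rho=\kappa(1-\kappa)(\tau-1)<1/6$. Substitution gives
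\begin{equation}\label{ids}
\begin{gathered}
1-\lambda=\tau D,\qquad a-\kappa=\frac{1-\rho}{\rho\tau},\qquad as=D(a-\kappa),\qquad \chi=\frac{\kappa D}{1+\lambda},\\
1+a-\frac{a+\lambda}{\rho}=2(a-\kappa),\qquad a(q-2\lambda s)=\rho^2D\bigl((1-\kappa)^2+\kappa\omega\bigr).
\end{gathered}
\end{equation}
Differentiating \eqref{pars} in a direction $(\dot\lambda,\dot s)$, we obtain
\begin{equation}\label{diff}
\begin{aligned}
W_+\dot X_+&=2\chi\dot\lambda-\bigl(1+\chi(1+a)\bigr)\dot s,\\
\rho^2W_+\dot X&=\bigl(q-2\lambda s+2\rho\chi(1+s)\bigr)\dot\lambda-\bigl(\lambda^2-\rho\chi(a+\lambda)\bigr)\dot s .
\end{aligned}
\end{equation}
Suppose that $\dot X=\dot X_+=0$ in a nonzero direction. Then $\dot\varrho=0$ by \eqref{ratio}. Both partial derivatives of $\varrho$ are negative, so $\dot\lambda\dot s<0$, which contradicts the first line of \eqref{diff}. Thus $\theta\mapsto(X,X_+)$ is a local diffeomorphism at $\bar\theta$. For small $\varepsilon>0$, let $\theta_1,\theta_2$ be the preimages of
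\[
\bigl(X(\bar\theta)+\varepsilon,\,X(\bar\theta)-\varepsilon\bigr)\quad\text{and}\quad\bigl(X(\bar\theta)-\varepsilon,\,X(\bar\theta)+\varepsilon\bigr).
\]
Each may follow the other. Multiplying \eqref{ratio} at these two points shows that $\varrho(\theta_1)\varrho(\theta_2)<\rho^2$ as soon as $\mathcal H(\theta_1),\mathcal H(\theta_2)>0$. By Step 1, it suffices to show that the Hessian of $\mathcal H$ is positive in the direction where $\dot X+\dot X_+=0$.

\emph{Step 3: the Hessian.} For $(\dot\lambda,\dot s)=(1,t/a)$, equations \eqref{ids} and \eqref{diff} give $aW_+(\dot X+\dot X_+)=DN_1-tN_2$, where
\[
N_1=1+\kappa^2+\omega\Bigl(\kappa+\frac{2+2s}{2+s}\Bigr),\qquad N_2=1+\kappa^2+\omega\,\frac{2D}{\tau(1+\lambda)} .
\]
Since $D<1/\tau<1/\sqrt2$ and $\omega<1/6$, we have $N_2\le N_1\le\frac32N_2$. So the relevant value $t=DN_1/N_2$ lies in $[D,\frac32D]\subset[D,2-D]$. Half the second derivative of $\mathcal H$ in this direction is
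\[
(\nu-1)\Bigl(s+\frac{2\lambda t}{a}-\frac{(1+\rho)D}{1+\lambda}(1-t)^2\Bigr).
\]
By \eqref{ids} and $\rho>1/2$, we have $s+2\lambda t/a\ge D(a-\kappa+2\kappa\rho)/a\ge D$. The subtracted term is at most $(1+D)D(1-D)^2<D$. So the second derivative is positive.

Finally, start from $y=v=J_{cT}(x^0)$, alternate the two steps, and output the last $v$. By \eqref{basic} and Lemma \ref{lm:step}, $\ropt^2\le\varrho(\theta_1)\varrho(\theta_2)$.
\end{proof}

\section{Optimality of the obtained bounds}\label{sc:lower}

The worst cases in \cite{GY19} are linear operators in dimension one or two, which an adaptive method solves in finitely many steps. Our examples are instead built from finite data. The usual convex interpolation, see \cite{THG17}, preserves quadratic growth.

\begin{lemma}\label{lm:interp}
Let $(y_i,g_i,f_i)$ be finitely many triples, and let $\ell_i(y)=f_i+\langle g_i,y-y_i\rangle$. Suppose that for some point $z^*$ and all $i,j$,
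\[
\ell_i(y_j)\le f_j,\qquad \ell_i(z^*)\le0,\qquad f_i\ge\tfrac\mu2\|y_i-z^*\|^2 .
\]
Then some polyhedral $f$ with $Z=\{z^*\}$ satisfies Assumption \ref{as:qg}, $f(y_i)=f_i$ and $g_i\in\partial f(y_i)$.
\end{lemma}
\begin{proof}
Let $f$ be the largest convex function with $f(z^*)\le0$ and $f(y_i)\le f_i$ for all $i$. It dominates each $\ell_i$ and $\frac\mu2\|\cdot-z^*\|^2$, and all claims follow.
\end{proof}

The next lemma reduces lower bounds for all methods to a scalar inequality. Its proof is a resisting oracle in the sense of \cite{NY83}. Each answer is produced by a minimax argument, as in the classical proofs of extension theorems for monotone operators. The functions $b_k$ measure a reserve that the oracle keeps above the growth bound, so that it can answer later queries too.

\begin{lemma}\label{lm:oracle}
Let $\rho_0,\dots,\rho_{N-1}\in(0,1)$, and let $b_0,\dots,b_N:[0,1]\to[0,\infty)$ be continuous and concave. Suppose that for all $k<N$ and $x,\lambda\in[0,1]$ there is $h\in[0,1-\lambda]$ with
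\begin{multline}\label{scalar}
q_k\bigl[x(1-\lambda^2)+\rho_k^2b_{k+1}(x)-\lambda b_k(\lambda x)\bigr]\\
\le(1-\rho_k^2)\,h\,\bigl[2(1-\lambda-h)+q_kx(2-h)\bigr].
\end{multline}
Then, for every $N$-step method and $n\ge2N+2$, there is a polyhedral $f$ with a unique minimizer such that $\dist(x^0)=1$ and $\dist(z^N)\ge\prod_{k<N}\rho_k$.
\end{lemma}
\begin{proof}
Take $x^0=0$, and put $R_k=\prod_{j<k}\rho_j$. After $k$ queries we will have a subspace $V_k$ of dimension at most $2k$, a point $v_k\in V_k$ with $\|v_k\|^2+R_k^2=1$, and answers $(y_i,g_i,f_i)_{i<k}$ with $y_i,g_i\in V_k$. They will satisfy
\begin{equation}\label{inv}
\ell_i(y_j)\le f_j,\qquad \ell_i(v_k)\le0,\qquad f_i\ge L_k(y_i),
\end{equation}
where $L_k$ is the convex function
\[
L_k(y)=\frac\mu2\max_{x\in[0,1]}\bigl\{x(\|y-v_k\|^2+R_k^2)+b_k(x)R_k^2\bigr\}.
\]
We start with $V_0=\{0\}$ and $v_0=0$.

Let the next query be $z$, with parameter $c\le c_k$. Choose a unit vector $e$ orthogonal to $V_k$ and $z$, and set
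\[
\xi=R_k\sqrt{1-\rho_k^2},\qquad v_{k+1}=v_k+\xi e,\qquad V_{k+1}=V_k+\R z+\R e .
\]
For $y\in V_k$ we have $\|y-v_{k+1}\|^2+R_{k+1}^2=\|y-v_k\|^2+R_k^2$. Also, \eqref{scalar} with $\lambda=1$ gives $\rho_k^2b_{k+1}\le b_k$. Hence the old answers satisfy \eqref{inv} with $k+1$ in place of $k$.

Let $F=\max\{L_{k+1},\ell_0,\dots,\ell_{k-1}\}$, and let $\mathcal C$ be the convex hull of $(v_{k+1},0)$ and the pairs $(y_i,f_i)$. We claim that some $y\in V_{k+1}$ satisfies
\begin{equation}\label{claim}
F(y)+\tfrac1c\langle z-y,\bar y-y\rangle\le\bar f\qquad\text{for all }(\bar y,\bar f)\in\mathcal C .
\end{equation}
Given this, the answer $y_k=y$, $g_k=(z-y)/c$, $f_k=F(y)$ preserves \eqref{inv}.

The difference of the two sides of \eqref{claim} is convex and coercive in $y$, and affine on the compact set $\mathcal C$. By the minimax theorem, it suffices to find a suitable $y$ for each fixed $(\bar y,\bar f)$. Write
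\[
\bar y=\lambda y'+(1-\lambda)v_{k+1},\qquad \bar f=\lambda f',
\]
where $(y',f')$ is a convex combination of the old pairs; if $k=0$, then $\lambda=0$. By convexity, $f'\ge L_k(y')$. We try the points
\[
y(h)=\lambda y'+(1-\lambda)v_k+h\xi e,\qquad 0\le h\le1-\lambda .
\]
Since $\bar y-y(h)=(1-\lambda-h)\xi e$, we have
\[
\tfrac1c\langle z-y(h),\bar y-y(h)\rangle\le-\tfrac1{c_k}h(1-\lambda-h)\xi^2\le0,
\qquad \ell_i(y(h))=\ell_i(\bar y)\le\bar f .
\]
So only the piece $L_{k+1}$ of $F$ needs attention. For it we must show that $\min_h\max_x\Lambda(h,x)\le0$, where
\begin{align*}
\Lambda(h,x)={}&\frac\mu2\Bigl[x\bigl(\lambda^2\|y'-v_k\|^2+R_k^2-h(2-h)\xi^2\bigr)+b_{k+1}(x)R_{k+1}^2\Bigr]\\
&-\frac{h(1-\lambda-h)\xi^2}{c_k}-\lambda f' .
\end{align*}
This function is convex in $h$ and concave in $x$, so we may choose $h$ after $x$. Evaluating the maximum in $L_k(y')$ at $\lambda x$ gives
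\[
\lambda f'\ge\frac\mu2\Bigl[\lambda^2x\bigl(\|y'-v_k\|^2+R_k^2\bigr)+\lambda b_k(\lambda x)R_k^2\Bigr].
\]
The terms with $\|y'-v_k\|^2$ cancel, and $2c_k\Lambda/R_k^2$ is at most the left side of \eqref{scalar} minus its right side. This proves the claim.

When the method outputs $z^N$, choose a unit vector $e$ orthogonal to $V_N$ and $z^N$, and put $z^*=v_N+R_Ne$. Taking $x=1$ in $L_N$, we see that \eqref{inv} implies the hypotheses of Lemma \ref{lm:interp}. The resulting $f$ reproduces all the answers. Moreover $\|z^*\|=1$ and $\|z^N-z^*\|\ge R_N$.
\end{proof}

\begin{theorem}\label{thm:exact}
The equality $\mathcal E_N=\prod_{k<N}(1+q_k)^{-1}$ holds if and only if
\[
q_k(1+q_{k-1})\ge1\qquad\text{for }k=1,\dots,N-1 .
\]
In this case the relaxed PPA of Theorem \ref{thm:rppa} is optimal among all $N$-step methods.
\end{theorem}
\begin{proof}
By Theorem \ref{thm:rppa}, only the lower bound under the stated condition remains. We apply Lemma \ref{lm:oracle} with $\rho_k=1/(1+q_k)$, $b_k(x)=2\rho_k(1-x)$ for $k<N$, and $b_N=0$. Fix $k$, and write $q=q_k$, $\rho=\rho_k$ and $u=1-\lambda$. The condition gives
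\[
b_{k+1}(x)\le\frac{2(1+q)}{2+q}(1-x).
\]
Choose $h=u(1+q)/(2+q)$, so that $(1-\rho^2)h=q\rho u$. Both sides of \eqref{scalar} are then affine in $x$. At $x=1$ both equal $q\rho u\,(2q+u(1-q))$. At $x=0$ the left side is at most $2q\rho\,(\frac1{2+q}-\lambda)$, and the right side is $2q\rho(1-\lambda)^2/(2+q)$. Since $(1-\lambda)^2\ge1-2\lambda$, inequality \eqref{scalar} holds.
\end{proof}

\begin{theorem}\label{thm:small}
If $q_k\equiv q<q_\star$, then for every $N$,
\[
\mathcal E_N^2\ge\Bigl(1-\sqrt{\tfrac{15}{41}\,q(2+q)}\Bigr)^{N}.
\]
\end{theorem}
\begin{proof}
Let $E=60/41$ and $\eta=\frac12\sqrt{Eq(2+q)}<1$. We apply Lemma \ref{lm:oracle} with $\rho_k^2=1-\eta$ and $b_k=b$, where $b$ is defined as follows. For $t\in[0,1]$, let
\[
K(t)=\tfrac32-\tfrac3{10}t-\tfrac15t^2,\qquad G(t)=\tfrac32t-\tfrac9{10}t^2+\tfrac1{30}t^3+\tfrac1{20}t^4 .
\]
Then $G'=(1-t)K$ and $G(1)=1/E$. Set $b(x)=E(1-t)^2$ for $x=EG(t)$. We have $b'(x)=-2/K(t)$, and $K$ decreases from $3/2$ to $1$. So $b$ is concave and $b'\ge-2$. We claim that
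\begin{equation}\label{ode}
2x+b(x)+xb'(x)\le\sqrt{Eb(x)} .
\end{equation}
Indeed, this says $2G(K-1)\le t(1-t)K$. Since $2(K-1)=(1-t)(1+\frac25t)$, it follows from
\[
tK-(1+\tfrac25t)G=t^3(38-19t-6t^2)/300\ge0 .
\]

Let $u=1-\lambda$. We integrate \eqref{ode} at the points $\vartheta x$, $\lambda\le\vartheta\le1$. Using $b(\vartheta x)\le b(x)+2(1-\vartheta)x$ and Jensen's inequality, we get
\begin{align*}
x(1-\lambda^2)+b(x)-\lambda b(\lambda x)
&\le\int_\lambda^1\sqrt{Eb(\vartheta x)}\,d\vartheta\le u\sqrt{E(b(x)+ux)}\\
&\le\eta\,(b(x)+ux)+\frac{Eu^2}{4\eta}.
\end{align*}
With $s=qx$, the left side of \eqref{scalar} is therefore at most $\eta\,(us+u^2/(2+q))$. For $h=u(1+s)/(2+s)$, the right side equals
\[
\eta\Bigl(us+\frac{u^2+u(1-u)s^2}{2+s}\Bigr).
\]
As $s\le q$, inequality \eqref{scalar} holds.
\end{proof}

It remains to treat stationary methods. The first step below, which separates interpolation inequalities indexed by a measure on the circle, is of the kind used by Pokutta and Stellato \cite{PS26} for Nesterov's method under strong convexity. The separating functionals are multipliers of Zames--Falb type \cite{ZF68,LRP16}. We then bound all methods and all multipliers at once.

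\begin{theorem}\label{thm:stationary}
For every $q>0$, every stationary method \eqref{stat} has factor at least $\bar\rho$.
\end{theorem}
\begin{proof}
By scaling $f$, we may take $c=1$ and $\mu=q$. Suppose that the factor is less than some $\rho<\bar\rho$. Let $Q(w)=1-\sum_jA_jw^{j+1}$. If $Q(w)=0$, then $z^k=w^{-k}\in\mathbb C=\R^2$ is a trajectory for the indicator function of $\{0\}$. Hence $Q$ has no zero with $|w|\le1/\rho$, and
\[
H(\zeta):=1-\frac{\sum_jB_j(\zeta/\rho)^{j+1}}{Q(\zeta/\rho)}
\]
is analytic on the closed unit disc. It satisfies $H(0)=1$ and $H(\rho)=0$.

\emph{Step 1: separation.} Let $\varpi$ be a probability measure on the unit circle, and let $\phi\in\R$. In $L^2(\varpi)$, viewed as a real Hilbert space, put
\[
y_k=\rho^k\zeta^{-k},\qquad g_k=-Hy_k,\qquad f_k=\rho^{2k}\phi .
\]
Then $z^k=y_k+g_k$ and $\tilde z^k=y_k$ obey the linear recursion in \eqref{stat}. For the indices $0,\dots,N$ and $z^*=0$, the hypotheses of Lemma \ref{lm:interp} read
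\begin{equation}\label{lp}
\phi\ge\frac q2,\qquad (\rho^{2j}-1)\phi-\int\re\bigl[\bar H\,(1-\rho^j\zeta^{-j})\bigr]d\varpi\ge0
\end{equation}
for $j=\pm1,\dots,\pm N,\infty$, where terms containing $\rho^\infty$ are zero. If \eqref{lp} holds, the lemma gives a trajectory in a finite-dimensional space with $\dist(z^k)=\rho^k\dist(z^0)>0$ for $k\le N$. This cannot happen for all $N$, so \eqref{lp} is infeasible for some $N$.

As $(\varpi,\phi)$ varies, the vector of slacks in \eqref{lp} ranges over the sum of a compact convex set and a line. This set can be strictly separated from the nonnegative orthant. We obtain weights $m_j\ge0$ such that $M(\zeta)=\sum_jm_j(1-\rho^j\zeta^{-j})$ satisfies $M(1/\rho)\ge0$ and
\begin{equation}\label{fdi}
\re(\bar HM)+\tfrac q2M(1/\rho)>0\qquad\text{for }|\zeta|=1 .
\end{equation}
Here $M(1/\rho)$ is the weight of the first inequality in \eqref{lp}, because the coefficient of $\phi$ must vanish. Also $M(\rho)=m_\infty$. After increasing $m_\infty$ slightly, both values are positive.

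\emph{Step 2: factorization.} Up to a positive constant, $M=1-S$, where $S$ is a Laurent polynomial with nonnegative coefficients. By convexity $S<1$ on $[\rho,1/\rho]$. So $-\log(1-S)=\sum_{j\in\mathbb Z}l_j\zeta^j$ with $l_j\ge0$, and the series converges absolutely for $\rho\le|\zeta|\le1/\rho$. After rescaling $M$,
\[
M(\zeta)=\frac{V(1/\zeta)}{U(\zeta)},\qquad U(\zeta)=\exp\sum_{j\ge1}l_j\zeta^j,\qquad V(\zeta)=\exp\Bigl(-\sum_{j\ge1}l_{-j}\zeta^j\Bigr).
\]
The series $1/V$ has nonnegative coefficients. Hence $1/U(\zeta)=M(\zeta)/V(1/\zeta)$ has the form $1-\sum_{j\ge1}\pi_j\zeta^j$ with $\pi_j\ge0$. Write $U=\sum_{j\ge0}U_j\rho^j\zeta^j$. Then $U_j\rho^j$ is the sum of the products $\pi_{i_1}\cdots\pi_{i_l}$ over all compositions $j=i_1+\dots+i_l$. Concatenating compositions gives $U_{i+j}\ge U_iU_j$.

Let $\Sigma_k=\sum_{j\le k}U_j$, $\Sigma=U(1/\rho)$ and $\vartheta=1-1/\Sigma\in[0,1)$. Summing $U_{k+j}\ge U_kU_j$ over $j$ gives $\Sigma-\Sigma_{k-1}\ge U_k\Sigma$. Hence $\Sigma-\Sigma_k\ge\vartheta(\Sigma-\Sigma_{k-1})$, and so $\Sigma_k\le1+\vartheta+\dots+\vartheta^k$. Put $\kappa=\vartheta\rho$. We have shown that the Taylor coefficients $\rho^k\Sigma_k\ge0$ of $U/(1-\rho\zeta)$ are at most those of $1/((1-\rho\zeta)(1-\kappa\zeta))$. Moreover,
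\[
\rho M(1/\rho)=\rho V(\rho)/\Sigma\le\rho-\kappa .
\]

\emph{Step 3: integration.} Multiplying \eqref{fdi} by $|U|^2$ gives $\re(HUV)+\frac q2M(1/\rho)|U|^2>0$. We average this over the circle against the nonnegative weight
\[
\frac{\rho|1+\zeta|^2}{|1-\rho\zeta|^2}=\frac{1+\rho}{1-\rho}\cdot\frac{1-\rho^2}{|1-\rho\zeta|^2}-1 .
\]
The function $HUV$ equals $0$ at $\rho$ and $1$ at $0$, so by Poisson's formula the first term contributes $-1$. Step 2 and Parseval's identity then give
\[
1<\frac{q(\rho-\kappa)}2\int_{|\zeta|=1}\Bigl|\frac{1+\zeta}{(1-\rho\zeta)(1-\kappa\zeta)}\Bigr|^2\frac{|d\zeta|}{2\pi}
=\frac{q(\rho-\kappa)}{(1-\rho)(1-\kappa)(1-\kappa\rho)} .
\]
Thus $q>\psi(\rho,\kappa)\ge\Psi(\rho)$, which contradicts $\rho<\bar\rho$.
\end{proof}

Since $1-\bar\rho^2\sim2(\sqrt2-1)\sqrt q$ as $q\to0$, the results for a constant proximal parameter can be collected as follows.

\begin{corollary}\label{cor:all}
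If $q\ge q_\star$, then $\ropt=1/(1+q)$, and the relaxed PPA attains this factor. If $q<q_\star$, then the best factor of a stationary method is $\bar\rho$, and
\[
1-\sqrt{\tfrac{15}{41}\,q(2+q)}\ \le\ \ropt^2\ <\ \bar\rho^2 .
\]
In particular, some stationary method is optimal if and only if $q\ge q_\star$, and
\[
2(\sqrt2-1)\le\liminf_{q\to0}\frac{1-\ropt^2}{\sqrt q}\le\limsup_{q\to0}\frac{1-\ropt^2}{\sqrt q}\le\sqrt{\frac{30}{41}} .
\]
\end{corollary}

By Remark \ref{rm:smooth}, on $L$-smooth convex functions with growth modulus $m$, gradient descent with step size $(2-m/L)/L$ has factor $1-m/L$. This factor is optimal among all deterministic first-order methods exactly when $L/m\le(3+\sqrt5)/2$.

\section{Concluding remarks}\label{sc:end}

Under quadratic growth, the curve $q_k(1+q_{k-1})=1$ separates two regimes. On one side, over-relaxation alone is exactly optimal, and memory, adaptivity and function values give no further gain. On the other side momentum helps, but constant coefficients are never the best choice, however long the memory.

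Three questions remain open. The first is the exact value of $\ropt$ for $q<q_\star$; we do not claim that the method of Theorem \ref{thm:periodic} attains it. The second is whether randomization helps, since our lower bounds concern deterministic methods in a dimension that grows with $N$. The third is the optimal factor for general maximal monotone operators under the assumption of \cite{GY19}, where we have no counterpart of Lemma \ref{lm:interp}.

\end{document}
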